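\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\var}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{The Limits of the Tonelli--Morrey Theorem: Sharp H\"older Exponents
for Local Minimizers of Uniformly Convex Higher-Order Problems with
Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the integral functional
$$F(u)=\int_a^b f(t,u(t),u'(t),\dots,u^{(n)}(t))\,dt,\qquad n\geq 1,$$
where $f=f(t,x_0,\dots,x_{n-1},p)$ is of class $C^2$ and $f_{pp}$ lies between
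two positive constants. Theorems of Tonelli--Morrey type place local minimizers
of $F$ in $C^{n+1}$ when the derivatives $f_{x_k}$ obey a growth condition. We
determine how far this condition can be relaxed to H\"older continuity when
$u\in W^{n,2}$ minimizes $F$ under variations that are small in $W^{n,q}$,
$2<q\leq\infty$. If $f/(1+p^2)$ is H\"older continuous in each $x_k$, uniformly
in the other variables, with exponent
$$\beta_k^*=\frac{1/2-1/q}{n-k-1/q},$$
then $u\in C^{n+1}[a,b]$. If a single one of the moduli $s^{\beta_k^*}$ is
replaced by a concave modulus $\omega$ with $\omega(s)/s^{\beta_k^*}\to\infty$
as $s\to0$, then $u^{(n)}$ can be unbounded on every interval, even for an
autonomous $C^\infty$ Lagrangian. The same construction shows that, for these
local minimizers, the Tonelli--Morrey bound $|f_{x_k}|\leq C(1+p^2)$ cannot be
weakened by any factor tending to infinity with $|p|$.
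\end{abstract}

\section{Introduction}
A boundary value problem with a variational structure is usually solved in two
steps. One first finds a local minimizer of an energy in a Sobolev space, and
one then proves that it is smooth. For ordinary differential equations of
higher order the energy has the form
\begin{equation}
F(u)=\int_a^b f(t,\bu(t),u^{(n)}(t))\,dt,\qquad
\bu=(u,u',\dots,u^{(n-1)}). \tag{1-1}
\end{equation}
Here $u\in W^{n,2}(a,b)$ is real-valued, and $f=f(t,x,p)$, with
$x=(x_0,\dots,x_{n-1})$, is of class $C^2$ on $[a,b]\times\R^n\times\R$.

For $n=1$ the second step is supplied by the theorems of Hilbert--Weierstrass
and Tonelli--Morrey. Khoramian \cite{Kh} extends both to arbitrary $n$.
According to Theorem 3.4 of that paper, a local minimizer in $W^{n,2}$ belongs
to $C^{n+1}[a,b]$ if $f_{pp}>0$, the map $p\mapsto f_p$ is onto $\R$, $f$ grows
at most quadratically, and
\begin{equation}
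|f_p|+\sum_{k=0}^{n-1}|f_{x_k}|\leq h(t)+c\,(|x|+|p|),\qquad h\in L^2(a,b).
\tag{1-2}
\end{equation}
The argument compares $u$ only with $u+s\var$, where $\var\in C^n$ and $s$ is
small, so it uses much less than minimality in a $W^{n,2}$-neighbourhood. Moreover,
Remark 3.5 of \cite{Kh} suggests that the growth conditions can be omitted when
the relevant integrals are finite. This leads to the question studied here:
when the notion of local minimum is weakened, how much of (1-2) is really needed?

Let $2\leq q\leq\infty$, and let $W^{n,q}_0$ consist of the functions in
$W^{n,q}(a,b)$ whose derivatives of order $0,\dots,n-1$ vanish at $a$ and $b$.
We call $u\in W^{n,2}(a,b)$ a \emph{$W^{n,q}$-local minimizer} if there is
$\eps>0$ such that
\begin{equation}
F(u+\var)\geq F(u)\quad\text{for all }\var\in W^{n,q}_0
\text{ with }\|\var^{(n)}\|_{L^q}\leq\eps. \tag{1-3}
\end{equation}
It is \emph{strict} if equality holds only for $\var=0$. The requirement becomes
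weaker as $q$ increases, and $q=\infty$ gives the classical weak local
minimizers. We use the convention $1/\infty=0$.

Much is known about global minimizers. Under the hypotheses of existence
theory, with $f$ smooth, $u^{(n)}$ is locally bounded outside a closed null
set. This is due to Tonelli for $n=1$ and to Clarke and Vinter \cite{CV90} in
general. For $n=1$ the exceptional set is empty if $f$ is autonomous
\cite{CV85}, but otherwise it need not be; see Ball and Mizel \cite{BM}, Davie
\cite{Da} and, for standard growth, Sychev \cite{Sy}. Growth conditions on the
derivatives of $f$ which exclude singularities in higher-order problems are
given in \cite{CV90,ST}. Gratwick and Preiss \cite{GP} and Gratwick \cite{Gr}
obtain dense singular sets, with Lagrangians that are merely continuous. For
uniformly convex first-order integrals of quadratic growth, Giaquinta and
Giusti \cite{GG} showed that regularity theory can be based on H\"older
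continuity of $f/(1+p^2)$ in the lower-order variables, with any positive
exponent.

Less is known about $W^{n,q}$-local minimizers with $q>2$. The classical
derivation of the Euler--Lagrange equation applies to them when the $f_{x_k}$
have an integrable majorant near $u$ (see \cite{BM} for $n=1$), for example
under the Tonelli--Morrey condition
\begin{equation}
|f_{x_k}(t,x,p)|\leq C(1+p^2),\qquad 0\leq k\leq n-1. \tag{1-4}
\end{equation}
For multiple integrals, Kristensen and Taheri \cite{KT} and Campos Cordero
\cite{CC} prove partial regularity of $W^{1,q}$-local minimizers, $q<\infty$,
which are assumed in advance to lie in $W^{1,q}_{loc}$. Building on \cite{MS},
the paper \cite{KT} also gives weak local minimizers that are nowhere $C^1$.
These are Lipschitz vector-valued maps, and the integrand is not convex. In
the present paper the problem is scalar and convex in $p$, and $u$ is only
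assumed to lie in $W^{n,2}$.

We make two hypotheses. The second depends on exponents
$\beta_0,\dots,\beta_{n-1}\in(0,1]$.
\begin{itemize}
\item[(A)] For every $R>0$ there are $0<\lambda\leq\Lambda$ such that
$\lambda\leq f_{pp}(t,x,p)\leq\Lambda$ whenever $|x|\leq R$.
\item[(B)] For every $R>0$ there are $L\geq0$ and $0\leq h\in L^2(a,b)$ such that,
for a.e.\ $t$, all $p$ and all $|x|,|y|\leq R$,
$$|f(t,x,p)-f(t,y,p)|\leq h(t)|x-y|+L(1+p^2)\sum_{k=0}^{n-1}|x_k-y_k|^{\beta_k}.$$
\end{itemize}
Hypothesis (A) is a uniform, and hence stronger, form of the convexity
assumption in \cite{Kh}. It makes $F$ finite on $W^{n,2}(a,b)$. Hypothesis (B)
follows from either (1-2) or (1-4), whatever the exponents. For
$2<q\leq\infty$ we prove that (A) and (B) force every $W^{n,q}$-local minimizer
to lie in $C^{n+1}[a,b]$ \emph{if and only if}
\begin{equation}
\beta_k\ \geq\ \beta_k^*(q):=\frac{1/2-1/q}{n-k-1/q}
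\qquad\text{for all }k=0,\dots,n-1. \tag{1-5}
\end{equation}
For weak local minimizers the critical exponents are thus $1/(2(n-k))$, and for
the basic problem $n=1$ the critical exponent is $1/2$. Below the threshold not
even partial regularity survives: there is an autonomous $C^\infty$ Lagrangian
with a strict $W^{n,q}$-local minimizer whose $n$-th derivative is unbounded on
every interval.

Section 2 proves regularity under (1-5), including the case of equality.
Section 3 constructs the counterexamples and shows that (1-4) is also optimal
for $q>2$.

\section{Regularity of the local minimizer}
Let $\cP$ be the space of polynomials of degree at most $n-1$. For an interval
$I$, let $\Pi_I$ be the orthogonal projection of $L^2(I)$ onto $\cP$. By scaling
and finite dimensionality there is $C=C(n)$ such that
\begin{equation}
\sup_I|Q|\leq\frac{C}{|I|}\int_{I'}|Q|,\qquad
\sup_I|\Pi_Ig|\leq\frac{C}{|I|}\int_I|g| \tag{2-1}
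\end{equation}
for $Q\in\cP$, $g\in L^2(I)$ and intervals $I'\subseteq I$ with
$|I'|\geq|I|/4$. Given $P\in L^2(a,b)$ and an interval $I\subseteq[a,b]$, put
$$\mu(I)=\int_I(1+P^2)\,dt,\qquad
d(I)=|I|^{-1/2}\min_{Q\in\cP}\int_I|P-Q|\,dt.$$
In this section $C$ denotes constants that may depend on the fixed data,
including $u$ and $P$, but not on the intervals or points under consideration.

Hypothesis (B) does not allow us to differentiate under the integral sign.
The first lemma is a substitute for the Euler--Lagrange equation.

\begin{lemma}
Let $2<q\leq\infty$ and $\gamma=1/2-1/q$. Assume (A), (B) and (1-5). Let $u$ be
a $W^{n,q}$-local minimizer and $P(t)=f_p(t,\bu(t),u^{(n)}(t))$. Then
$P\in L^2(a,b)$, and there is $K$ such that
\begin{equation}
d(I)\leq K\big(|I|^{\gamma/2}\mu(I)^{1/2}+\mu(I)\big)
\quad\text{for all intervals }I\subseteq[a,b],\ |I|\leq1. \tag{2-2}
\end{equation}
\end{lemma}

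\begin{proof}
Write $w=u^{(n)}$ and use (A), (B) with $R=\|\bu\|_\infty+n$. Since
$f_p(t,\bu(t),0)$ is bounded, (A) gives
\begin{equation}
C^{-1}(1+w^2)\leq 1+P^2\leq C(1+w^2). \tag{2-3}
\end{equation}
We may assume $\eps\leq1$ in (1-3). Let $r=|I|\leq1$ and
$0<M\leq\eps r^{-1/q}$. Take a measurable $g$, vanishing outside $I$, with
$|g|\leq1$ and $\int_IgQ=0$ for all $Q\in\cP$. The function
$$\var(t)=-M\int_a^t\frac{(t-s)^{n-1}}{(n-1)!}\,g(s)\,ds$$
vanishes outside $I$ and is admissible in (1-3). For $k<n$ we have
$$|\var^{(k)}|\leq Mr^{n-k}\leq r^{n-k-1/q}\leq1,$$
so $|\var^{(k)}|^{\beta_k}\leq r^\gamma$ by (1-5). To estimate
$F(u+\var)-F(u)$, first change the last argument of $f$, using Taylor's formula
and (A), and then change $x$, using (B). This gives
$$0\leq-M\int_IPg+\frac\Lambda2M^2r+nMr\int_Ih
+nLr^\gamma\int_I(1+2w^2+2M^2).$$
By (2-3) and $\int_Ih\leq Cr^{1/2}$, it follows that
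$$\int_IPg\leq C\big(Mr+r^{3/2}+M^{-1}r^\gamma\mu(I)\big).$$
By the Hahn--Banach theorem, the supremum of the left side over all such $g$ is
the distance from $P$ to $\cP$ in $L^1(I)$. Hence
$$d(I)\leq C\big(Mr^{1/2}+r+M^{-1}r^{\gamma-1/2}\mu(I)\big).$$
Choose $M=\min\{\eps r^{-1/q},\,r^{(\gamma-1)/2}\mu(I)^{1/2}\}$. The first term
in the bracket is at most $r^{\gamma/2}\mu(I)^{1/2}$. So is the second, because
$\mu(I)\geq r$. Since $\gamma-1/2=-1/q$, the third is at most
$\eps^{-1}\mu(I)+r^{\gamma/2}\mu(I)^{1/2}$.
\end{proof}

The last term of (2-2) carries no positive power of $|I|$, so it cannot be
summed over nested intervals. This is the difficulty of the critical case. It
can, however, be summed over intervals that approach a point from one side,
because they have bounded overlap. We exploit this by a chaining argument of
the kind used for Hardy inequalities.

\begin{lemma}
Suppose $P\in L^2(a,b)$ satisfies (2-2) with some $\gamma\in(0,1/2]$. Then, for
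every interval $J\subseteq[a,b]$ with $|J|\leq1$ and every $\tau\in J$,
$$\int_J\frac{|P(t)|}{|t-\tau|^{1/2}}\,dt\leq C\mu(J)^{1/2}.$$
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the part of $J$ to the right of $\tau$. Let
$r_0>0$ be its length, and put
$$r_j=2^{-j}r_0,\qquad I_j=(\tau+r_j/4,\ \tau+r_j),\qquad j\geq0.$$
No point lies in more than two of the $I_j$. Since $\mu(J)\leq\mu([a,b])$,
(2-2) gives
\begin{equation}
\sum_{j\geq0}d(I_j)\leq C\mu(J)^{1/2}+2K\mu(J)\leq C\mu(J)^{1/2}. \tag{2-4}
\end{equation}
Let $Q_j\in\cP$ attain the minimum in $d(I_j)$. The interval $I_j\cap I_{j+1}$
has length $r_j/4$, and $\int_{I_0}|Q_0|\leq2\int_{I_0}|P|$. Therefore (2-1)
yields
\begin{align*}
\sup_{[\tau,\tau+r_j]}|Q_{j+1}-Q_j|&\leq Cr_j^{-1/2}\big(d(I_j)+d(I_{j+1})\big),\\
\sup_{[\tau,\tau+r_0]}|Q_0|&\leq Cr_0^{-1/2}\mu(J)^{1/2}.
\end{align*}
Writing $Q_j$ as a telescoping sum, we obtain
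\begin{align*}
r_j^{-1/2}\int_{I_j}|P|&\leq d(I_j)+r_j^{1/2}\sup_{I_j}|Q_j|\\
&\leq C2^{-j/2}\mu(J)^{1/2}+C\sum_{i=0}^j2^{-(j-i)/2}d(I_i).
\end{align*}
The $I_j$ cover $(\tau,\tau+r_0)$, and $|t-\tau|^{-1/2}\leq2r_j^{-1/2}$ on $I_j$.
Summing over $j$ and using (2-4) completes the proof.
\end{proof}

The next proof combines Lemma 2.2 with two standard tools, the piecewise
polynomial version of the Haar expansion \cite{Al} and Campanato's iteration
\cite{Ca}.

\begin{lemma}
If $P\in L^2(a,b)$ satisfies (2-2) with some $\gamma\in(0,1/2]$, then
$P\in L^\infty(a,b)$.
\end{lemma}

\begin{proof}
Let $J\subseteq[a,b]$, $|J|\leq1$, and let $\cD$ be the family of half-open
intervals obtained from $J$ by repeated bisection, including $J$ itself. For
$I\in\cD$ with halves $I^-$ and $I^+$, put
$$\Delta_I=1_{I^-}\Pi_{I^-}P+1_{I^+}\Pi_{I^+}P-1_I\Pi_IP.$$
This function is supported in $I$, is orthogonal to $\cP$, and agrees with an
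element of $\cP$ on each half of $I$. Hence the $\Delta_I$ are mutually
orthogonal. Since dyadic step functions are dense,
\begin{equation}
P-\Pi_JP=\sum_{I\in\cD}\Delta_I\quad\text{in }L^2(J). \tag{2-5}
\end{equation}
Subtracting an element of $\cP$ from $P$ does not change $\Delta_I$, so (2-1) gives
\begin{equation}
\sup|\Delta_I|\leq C|I|^{-1/2}d(I),\qquad
\int_J|P-\Pi_JP|^2\leq C\sum_{I\in\cD}d(I)^2. \tag{2-6}
\end{equation}
Multiplying (2-2) by $d(I)$ and applying Young's inequality, we get
$$d(I)^2\leq K^2|I|^\gamma\mu(I)+2K\,d(I)\mu(I).$$
Summation generation by generation shows that
$\sum_{I\in\cD}|I|^\gamma\mu(I)\leq C|J|^\gamma\mu(J)$. For $\tau\in J$, taking
$Q=0$ in the definition of $d(I)$ and using Lemma 2.2, we have
$$\sum_{I\ni\tau}d(I)\leq\int_J|P(t)|\sum_{I\ni\tau,t}|I|^{-1/2}\,dt
\leq C\int_J\frac{|P(t)|}{|t-\tau|^{1/2}}\,dt\leq C\mu(J)^{1/2}.$$
Consequently
$$\sum_{I\in\cD}d(I)\mu(I)=\int_J\Big(\sum_{I\ni\tau}d(I)\Big)(1+P(\tau)^2)\,d\tau
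\leq C\mu(J)^{3/2},$$
and we have proved that
\begin{equation}
\int_J|P-\Pi_JP|^2\leq C\big(|J|^\gamma+\mu(J)^{1/2}\big)\mu(J). \tag{2-7}
\end{equation}

By (2-1), $\sup_J|\Pi_JP|^2\leq C\mu(J)/|J|$. Together with (2-7) and
$\mu(J)\geq|J|$, this gives, for every interval $I\subseteq J$,
$$\mu(I)\leq C_1\Big(\frac{|I|}{|J|}+|J|^\gamma+\mu(J)^{1/2}\Big)\mu(J).$$
Choose $\vartheta\in(0,1)$ with $2C_1\vartheta\leq\vartheta^{1-\gamma/2}$. By
absolute continuity of $\mu$, there is $0<r_*\leq\min\{1,b-a\}$ such that
$|J|^\gamma+\mu(J)^{1/2}\leq\vartheta$ whenever $|J|\leq r_*$. Thus
$$\mu(I)\leq\vartheta^{1-\gamma/2}\mu(J)\quad\text{if }I\subseteq J,\quad
|I|=\vartheta|J|,\quad|J|\leq r_*.$$
Any interval of length at most $r_*$ can be enlarged inside $[a,b]$ by
successive factors $1/\vartheta$ until its length lies in
$(\vartheta r_*,r_*]$. It follows that $\mu(I)\leq C|I|^{1-\gamma/2}$ for all
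intervals $I\subseteq[a,b]$.

Insert this bound into (2-7). Since $\gamma\leq1/2$, for $|I|\leq1$ we find
$$d(I)^2\leq\int_I|P-\Pi_IP|^2
\leq C\big(|I|^{1+\gamma/2}+|I|^{3/2-3\gamma/4}\big)\leq C|I|^{1+\gamma/4}.$$
By (2-6), $\sup|\Delta_I|\leq C|I|^{\gamma/8}$. The series (2-5), summed by
generations, therefore converges uniformly. So $P$ is essentially bounded on
every $J$ with $|J|\leq1$, and finitely many such intervals cover $[a,b]$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}
Let $n\geq1$ and $2<q\leq\infty$. Suppose $f\in C^2$ satisfies (A) and (B) with
$\beta_k\geq\beta_k^*(q)$ for $k=0,\dots,n-1$. Then every $W^{n,q}$-local
minimizer $u\in W^{n,2}(a,b)$ of $F$ belongs to $C^{n+1}[a,b]$.
\end{theorem}

\begin{proof}
By Lemmas 2.1 and 2.3, the function $P=f_p(t,\bu,u^{(n)})$ is essentially
bounded. By (2-3), so is $u^{(n)}$. The rest is the classical argument, as in
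\cite{Kh}. The functions $g_k=f_{x_k}(t,\bu,u^{(n)})$ are essentially bounded, and
we may differentiate $F(u+s\var)$ at $s=0$ to get
$$\int_a^b\Big(P\var^{(n)}+\sum_{k=0}^{n-1}g_k\var^{(k)}\Big)dt=0,
\qquad\var\in C_0^\infty(a,b).$$
Write $Tg(t)=\int_a^tg$. After integration by parts, this says that the $n$-th
distributional derivative of $P+\sum_k(-1)^{n-k}T^{n-k}g_k$ vanishes. Hence, for
some $Q\in\cP$,
\begin{equation}
P=Q-\sum_{k=0}^{n-1}(-1)^{n-k}T^{n-k}g_k\quad\text{a.e.} \tag{2-8}
\end{equation}
In particular, $P$ has a continuous representative on $[a,b]$.

By (A), $p\mapsto f_p(t,x,p)$ is a bijection of $\R$. By the implicit function
theorem, its inverse $\Phi(t,x,\cdot)$ is $C^1$ in all variables. Since
$u^{(n)}=\Phi(t,\bu,P)$ a.e., we get $u\in C^n[a,b]$. Then $\bu$ is $C^1$ and the
$g_k$ are continuous, so $P$ is $C^1$ by (2-8). Therefore
$u^{(n)}=\Phi(t,\bu,P)\in C^1[a,b]$.
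\end{proof}

\begin{example}
Let $g\in C^2([a,b]\times\R^n)$ and
$$f=p^2+\eta(1+p^2)S,\qquad S=\big(g(t,x)^2+e^{-p^2}\big)^{1/4}.$$
We have $|S_p|+|S_{pp}|\leq C(1+p^2)e^{-p^2/4}$ with an absolute constant, so
(A) holds for small $\eta>0$. Hypothesis (B) holds with all $\beta_k=1/2$. Hence
every weak local minimizer is of class $C^{n+1}$. If $g=x_0-t$, then $f_{x_0}$ is
of order $p^2e^{p^2/4}$ at the points where $g=e^{-p^2/2}$. Thus Theorem 2.4
covers Lagrangians whose derivatives obey no polynomial bound.
\end{example}

\section{Irregularity of the local minimizer}
In this section $[a,b]=[0,1]$. We fix $k\in\{0,\dots,n-1\}$ and put $m=n-k$. A
\emph{modulus} is a continuous, concave, strictly increasing function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Such a function is
subadditive, and $\omega(cs)\geq c\,\omega(s)$ for $0\leq c\leq1$.

We use two moduli, $\omega$ for the Lagrangian and $\nu$ for the variations,
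and assume that
\begin{equation}
\rho(r):=\frac{\nu(r)}{r^{1/2}\,\omega\big(r^{m-1}\nu(r)\big)}\longrightarrow0
\quad\text{as }r\to0^+. \tag{3-1}
\end{equation}
Let $\cK_\nu$ be the set of all $\var\in W^{n,2}(0,1)$ such that
$|\var^{(i)}|\leq1$ for $0\leq i\leq n-1$ and
$$|\var^{(n-1)}(t)-\var^{(n-1)}(s)|\leq\nu(|t-s|),\qquad s,t\in[0,1].$$

As in \cite{Da,GP,Gr}, we add to $p^2$ a term that penalizes departure from a
chosen function $u$. Here $u^{(n)}$ will be a sum of tall, thin rectangles. A
variation can save energy by lowering one rectangle, but it then displaces
$u^{(k)}$ at one of countably many known points. At each of these points we place
a much taller rectangle, on which the displacement costs at least as much as
was saved. The new rectangles are protected in the same way, and so on. The
first lemma shows that they need very little energy.

\begin{lemma}
Assume (3-1), and let $t_*\in[0,1)$ and $\kappa,e>0$. For every sufficiently
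small $\ell>0$ there is a sequence of triples
$(t_i,\delta_i,c_i)\in[0,1)\times(0,1]\times(0,\infty)$ with $\sum_ic_i\leq e$
such that, for every $\var\in\cK_\nu$,
\begin{equation}
2\ell^{-1/2}\Big|\int_{t_*}^{t_*+\ell}\var^{(n)}\,dt\Big|
\leq\frac\kappa2\sum_{i:\ |\var^{(k)}(t_i)|\geq\delta_i}c_i^2\,\omega(\delta_i).
\tag{3-2}
\end{equation}
\end{lemma}

\begin{proof}
Suppose $t_*+2\ell<1$ and $\nu(\ell)\leq1$. For $j\geq0$ define $r_j\in(0,\ell)$
by $\nu(r_j)=2^{-j}\nu(\ell)/(8m)$. Concavity gives $r_j\leq2^{-j}\ell/(8m)$. Put
$$\bar\delta_j=2^{1-m}r_j^{m-1}\nu(r_j),\qquad
\bar c_j=\Big(\frac{32m\,\nu(r_j)}{\kappa\,\ell^{1/2}\,\omega(\bar\delta_j)}\Big)^{1/2}.$$
The required sequence is any enumeration of the triples
$$(\tau+ir_j,\ \bar\delta_j,\ \bar c_j),\qquad
j\geq0,\quad\tau\in\{t_*,t_*+\ell\},\quad0\leq i\leq m-1.$$
Since $\omega(\bar\delta_j)\geq2^{1-m}\omega(r_j^{m-1}\nu(r_j))$, we have, with
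$C=C(m,\kappa)$,
$$\bar c_j^{\,2}\leq C(r_j/\ell)^{1/2}\rho(r_j)
\leq C2^{-j/2}\sup_{0<r\leq\ell}\rho(r).$$
By (3-1), the total $2m\sum_j\bar c_j$ is at most $e$ when $\ell$ is small.

Let $\var\in\cK_\nu$ and $\psi=\var^{(k)}$, so that $\psi^{(m-1)}=\var^{(n-1)}$. Put
$$\xi=\Big|\int_{t_*}^{t_*+\ell}\var^{(n)}\,dt\Big|
=|\psi^{(m-1)}(t_*+\ell)-\psi^{(m-1)}(t_*)|\leq\nu(\ell).$$
We may assume $\xi>0$. Choose $j\geq0$ with $4m\nu(r_j)<\xi\leq8m\nu(r_j)$. At one
of the points $\tau\in\{t_*,t_*+\ell\}$ we have $|\psi^{(m-1)}(\tau)|>2m\nu(r_j)$.
By subadditivity of $\nu$, $|\psi^{(m-1)}|\geq\nu(r_j)$ on
$[\tau,\tau+(m-1)r_j]$. The mean value theorem for finite differences, which
is trivial for $m=1$, gives
$$\Big|\sum_{i=0}^{m-1}(-1)^i\binom{m-1}{i}\psi(\tau+ir_j)\Big|
\geq r_j^{m-1}\nu(r_j).$$
Hence $|\psi(\tau+ir_j)|\geq\bar\delta_j$ for some $i$. The corresponding triple
occurs on the right side of (3-2), and it contributes
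$$\frac\kappa2\,\bar c_j^{\,2}\,\omega(\bar\delta_j)
=16m\,\ell^{-1/2}\nu(r_j)\geq2\ell^{-1/2}\xi.$$
This proves (3-2).
\end{proof}

Next we arrange all the rectangles in a single sequence. Let
$\Gamma:[0,\infty)\to[1,\infty)$ be any nondecreasing unbounded function.

\begin{lemma}
Assume (3-1) and let $\kappa>0$. There are intervals
$I_j=[t_j,t_j+\ell_j]\subset[0,1)$ and numbers $\delta_j\in(0,1]$, $c_j>0$ and
$H_j=c_j\ell_j^{-1/2}$, $j\geq1$, with the following properties, where
$\ell_0=H_0=1$:
\begin{itemize}
\item[(a)] the points $t_j$ are dense in $[0,1]$, and $\sum_jc_j\leq1$;
\item[(b)] $\ell_j\leq\ell_{j-1}/3$, \ $H_j\geq16H_{j-1}$, \ and \
$\ell_j^{1/2}+\nu(\ell_j)\leq\delta_j/8$;
\item[(c)] $\Gamma(H_j/4)\geq1/\delta_j$ \ and \ $H_j^{2+1/j}\ell_j\geq1$;
\item[(d)] for every $\var\in\cK_\nu$,
$$2\sum_{j\geq1}H_j\Big|\int_{I_j}\var^{(n)}\,dt\Big|
\leq\frac\kappa2\sum_{j:\ |\var^{(k)}(t_j)|\geq\delta_j}c_j^2\,\omega(\delta_j).$$
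\end{itemize}
\end{lemma}

\begin{proof}
For $j\geq0$ let $S_j$ be the set of positive odd multiples of $2^j$. These
infinite sets partition the positive integers, and every element of $S_j$ is
larger than $j$. For $i\in S_0$, let $t_i$ run through a dense sequence in
$[0,1)$, and put $\delta_i=1$ and $c_i=2^{-i-1}$.

At step $j=1,2,\dots$ we choose $\ell_j$ and define the triples indexed by
$S_j$. The triple $(t_j,\delta_j,c_j)$ is already known, because $j\in S_i$ for
some $i<j$. As $\ell_j\to0$, both $H_j$ and $H_j^{2+1/j}\ell_j=c_j^2H_j^{1/j}$
tend to infinity. We can therefore take $\ell_j<1-t_j$ so small that (b) and
(c) hold and that Lemma 3.1 applies with $t_*=t_j$, $\ell=\ell_j$ and
$e=2^{-j-1}$. We label the resulting triples by the elements of $S_j$.

Then $\sum_jc_j\leq\frac12+\sum_{j\geq1}2^{-j-1}=1$, which gives (a). In
particular, $H_j\leq\ell_j^{-1/2}$. Since the $S_j$ are disjoint, adding the
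inequalities (3-2) gives (d).
\end{proof}

The heights $H_j$ are so far apart that the Lagrangian can recognize each
rectangle from the value of $p$ alone. For this reason it need not depend on
$t$.

\begin{theorem}
Let $0\leq k<n$, and let the moduli $\omega,\nu$ satisfy (3-1). Let
$0<\eta<1$, and let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing and
unbounded. There are $f=f(y,p)\in C^\infty(\R^2)$ and $u\in W^{n,2}(0,1)$ such
that, with $F(v)=\int_0^1f(v^{(k)},v^{(n)})\,dt$, the following hold:
\begin{itemize}
\item[(i)] $p^2\leq f\leq(1+\eta)p^2$, \ $|f_p-2p|\leq\eta|p|$, \ and \
$|f_{pp}-2|\leq\eta$;
\item[(ii)] $|f(y,p)-f(y',p)|\leq\omega(|y-y'|)\,p^2$ \ and \
$|f_y(y,p)|\leq\Gamma(|p|)\,p^2$;
\item[(iii)] for a.e.\ $t$, $f$ equals $p^2$ in a neighbourhood of
$(u^{(k)}(t),u^{(n)}(t))$;
\item[(iv)] $F(u+\var)\geq F(u)+\frac12\int_0^1|\var^{(n)}|^2\,dt$ for every
$\var\in\cK_\nu$;
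\item[(v)] $u^{(n)}\notin L^s(I)$ for every $s>2$ and every nonempty open
interval $I\subseteq(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix smooth functions $\theta,\chi:\R\to[0,1]$ such that $\theta=0$ on
$[-\frac14,\frac14]$, $\theta=1$ outside $(-\frac12,\frac12)$, $\chi=1$ on
$[\frac12,2]$, and $\chi$ has compact support in $(\frac14,4)$. Let $\kappa>0$ be
small in terms of $\eta,\omega(1),\theta,\chi$ only, with
$\kappa\,\omega(1)\leq1/8$. Apply Lemma 3.2 and put
$$w=\sum_{j\geq1}H_j1_{I_j}.$$
The series converges in $L^2$, and $\|w\|_{L^2}\leq\sum_jc_j\leq1$. Define $u$ by
$u^{(n)}=w$ and $u(0)=\dots=u^{(n-1)}(0)=0$. Then $\|u^{(i)}\|_{L^2}\leq1$ for all
$i\leq n$. With $y_j=u^{(k)}(t_j)$, the Cauchy--Schwarz inequality and (b) give
\begin{equation}
|u^{(k)}(t)-y_j|\leq\ell_j^{1/2}\leq\delta_j/8\quad\text{for }t\in I_j. \tag{3-3}
\end{equation}
Define $f(y,p)=p^2+G(y,p)$, where
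\begin{equation}
G(y,p)=\kappa\sum_{j\geq1}\omega(\delta_j)\,
\theta\Big(\frac{y-y_j}{\delta_j}\Big)\,H_j^2\,\chi\Big(\frac p{H_j}\Big).
\tag{3-4}
\end{equation}

\emph{Proof of (i) and (ii).} The $j$-th term of (3-4) is supported in the strip
$H_j/4<p<4H_j$. By (b), these strips are disjoint and locally finite, so $f$
is smooth. In the $j$-th strip, with $C$ depending only on $\theta$ and $\chi$,
$$\frac{G}{p^2}+\frac{|G_p|}{p}+|G_{pp}|+\frac{\delta_j|G_y|}{p^2}
\leq C\kappa\,\omega(1),$$
and $1/\delta_j\leq\Gamma(p)$ there by (c). Concavity of $\omega$ also gives
$$|G(y,p)-G(y',p)|\leq C\kappa\,\omega(\delta_j)
\min\Big\{1,\frac{|y-y'|}{\delta_j}\Big\}p^2\leq C\kappa\,\omega(|y-y'|)\,p^2.$$
Since $G\geq0$, (i) and (ii) follow for small $\kappa$.

\emph{Proof of (iii).} The sets $A_j=I_j\setminus\bigcup_{i>j}I_i$ are pairwise
disjoint, and (b) gives
\begin{equation}
|A_j|\geq\ell_j/2,\qquad H_j\leq w\leq\tfrac{16}{15}H_j\quad\text{on }A_j.
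\tag{3-5}
\end{equation}
Since $\sum_j\ell_j<\infty$, almost every $t$ lies in only finitely many $I_j$. For
such $t$, either $w(t)=0$ or $t\in A_j$ for some $j$. In the first case
(iii) holds because $G=0$ for $p<4$. In the second case the point
$(u^{(k)}(t),w(t))$ lies in the $j$-th strip, and by (3-3) the factor $\theta$ in
the $j$-th term vanishes near it.

\emph{Proof of (iv).} Let $\var\in\cK_\nu$, $\psi=\var^{(k)}$ and $z=\var^{(n)}$.
By (iii), $F(u)=\int_0^1w^2$. Hence
\begin{equation}
F(u+\var)-F(u)-\frac12\int_0^1z^2=2\int_0^1wz+\int_0^1E, \tag{3-6}
\end{equation}
where $E=\frac12z^2+G(u^{(k)}+\psi,w+z)\geq0$.

Suppose $|\psi(t_j)|\geq\delta_j$. The function $\psi$ has modulus of continuity
$\nu$ if $k=n-1$, and is $1$-Lipschitz otherwise. In both cases (b) gives
$|\psi-\psi(t_j)|\leq\delta_j/8$ on $I_j$. Together with (3-3), this shows that
$$|u^{(k)}+\psi-y_j|\geq\tfrac34\delta_j\quad\text{on }I_j,$$
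so the factor $\theta$ in the $j$-th term equals $1$ there. Let $t\in A_j$. If
$|z(t)|\leq H_j/2$, then $(w(t)+z(t))/H_j\in[\frac12,2]$ by (3-5), and the term
$G$ in $E(t)$ equals $\kappa\,\omega(\delta_j)H_j^2$. If $|z(t)|>H_j/2$, then
$\frac12z(t)^2\geq H_j^2/8\geq\kappa\,\omega(\delta_j)H_j^2$. Therefore
$$\int_{A_j}E\geq\kappa\,\omega(\delta_j)H_j^2\,\frac{\ell_j}2
=\frac\kappa2\,c_j^2\,\omega(\delta_j).$$
Summing over these $j$ and using (d), we obtain
$$\int_0^1E\geq2\sum_{j\geq1}H_j\Big|\int_{I_j}z\Big|\geq2\Big|\int_0^1wz\Big|.$$
Thus the right side of (3-6) is nonnegative.

\emph{Proof of (v).} The $t_j$ are dense and $\ell_j\to0$, so $I$ contains
infinitely many $I_j$. If $2+1/j\leq s$, then (3-5) and (c) give
$\int_{A_j}w^s\geq H_j^s\ell_j/2\geq1/2$. The $A_j$ are disjoint, and hence
$\int_Iw^s=\infty$.
\end{proof}

\begin{corollary}
Let $n\geq1$ and $2<q\leq\infty$.
\begin{itemize}
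\item[(1)] Let $0\leq k<n$, and let $\omega$ be a modulus with
$\omega(s)/s^{\beta_k^*(q)}\to\infty$ as $s\to0^+$. For any $\eta$ and $\Gamma$ as
in Theorem 3.3, there are $f\in C^\infty(\R^2)$ and $u$ satisfying (i), (ii),
(iii) and (v) of that theorem such that $u$ is a strict $W^{n,q}$-local minimizer.
\item[(2)] Let $\beta_0,\dots,\beta_{n-1}\in(0,1]$. All $W^{n,q}$-local minimizers
of all $C^2$ Lagrangians satisfying (A) and (B) belong to $C^{n+1}[a,b]$ if and
only if $\beta_k\geq\beta_k^*(q)$ for every $k$.
\end{itemize}
\end{corollary}

\begin{proof}
(1) Take $\nu(r)=r^{1-1/q}$. With $s=r^{m-1/q}$ we have
$\rho(r)=s^{\beta_k^*(q)}/\omega(s)$, so (3-1) holds. By H\"older's inequality,
every $\var\in W^{n,q}_0$ with $\|\var^{(n)}\|_{L^q}\leq1$ lies in $\cK_\nu$. Now
apply Theorem 3.3.

(2) Sufficiency is Theorem 2.4. If $\beta_k<\beta_k^*(q)$ for some $k$, apply (1)
with $\omega(s)=s^{\beta_k}$. Properties (i) and (ii) give (A) and (B), and an
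affine change of variable transfers the example to $[a,b]$.
\end{proof}

\begin{example}
A single example can serve for all $q>2$. Put
$$\sigma(r)=\sum_{i\geq2}2^{-i}r^{1/i},\qquad\nu(r)=r^{1/2}\sigma(r),\qquad
\omega(s)=\sigma(s^{1/m})^{1/2}.$$
The functions $\sigma$ and $\nu$ are sums of concave powers, and $\omega$ is a
composition of moduli, so all three are moduli. Since $\nu(r)\geq r/4$,
$$\omega(r^{m-1}\nu(r))\geq\tfrac14\omega(r^m)=\tfrac14\sigma(r)^{1/2},$$
and hence $\rho(r)\leq4\sigma(r)^{1/2}\to0$. Given $q>2$, choose $i\geq2$ with
$1/2+1/i\leq1-1/q$. Then every $\var\in W^{n,q}_0$ with
$\|\var^{(n)}\|_{L^q}\leq2^{-i}$ lies in $\cK_\nu$.

The function $u$ of Theorem 3.3 is therefore a strict $W^{n,q}$-local minimizer
for every $q\in(2,\infty]$, and $u^{(n)}$ is unbounded on every interval. Its
Lagrangian satisfies $|f_{x_k}|\leq\Gamma(|p|)p^2$, where $\Gamma$ may tend to
infinity as slowly as we please. With a bounded $\Gamma$ this would be (1-4),
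which implies $u\in C^{n+1}$. So the Tonelli--Morrey bound is optimal for each
$q>2$. For $n=1$ the example also shows that the Lipschitz regularity theorem
for autonomous problems \cite{CV85} does not extend to these local minimizers.
\end{example}

\begin{remark}
The value $q=2$ cannot be included in Example 3.5. Suppose $f$ is smooth and
satisfies (i), and let $u$ be a $W^{n,2}$-local minimizer. Let $v$ have the same
boundary data as $u$ on an interval $I$, and no more energy there. Then
$\|v^{(n)}-u^{(n)}\|_{L^2(I)}\leq3\|u^{(n)}\|_{L^2(I)}$, which is at most $\eps$
when $I$ is short. Thus $u$ is a global minimizer on short intervals. For a
smooth Lagrangian that is convex and uniformly superlinear in $p$, the $n$-th
derivative of a global minimizer is locally essentially bounded outside a
closed null set \cite{CV90}. This excludes (v).
\end{remark}

\begin{remark}
The Lagrangian of Theorem 3.3 meets all the conditions imposed on $f$ in
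\cite[Theorem 3.4]{Kh}, except the growth bound on the one derivative $f_{x_k}$.
The integrability mentioned in \cite[Remark 3.5]{Kh} holds as well: $F$ is finite
on $W^{n,2}$, and by (iii) we have $f_{x_k}=0$ and $f_p=2u^{(n)}\in L^2$ along $u$.
Nevertheless, the weak Euler--Lagrange equation fails on every interval, since
it would make $u^{(n)}$ a polynomial there. Thus integrability along the
minimizer cannot replace the growth conditions for any $q>2$, nor in any proof
that uses only variations small in $C^n$.
\end{remark}

\begin{remark}
In \cite{Kh}, arbitrary sets of derivatives are prescribed at the two endpoints.
Our results do not depend on which derivatives of order less than $n$ are
prescribed. Theorem 2.4 uses only variations that preserve all of them, while
Theorem 3.3(iv) imposes no boundary condition on $\var$.
\end{remark}

\section{Conclusion}
For $C^2$ Lagrangians satisfying the uniform convexity hypothesis (A), the
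growth condition on $f_{x_k}$ in the higher-order Tonelli--Morrey theorem can be
replaced by the H\"older condition (B). For $W^{n,q}$-local minimizers with
$2<q\leq\infty$, the exponent needed in the variable $u^{(k)}$ is exactly
$$\beta_k^*(q)=\frac{1/2-1/q}{n-k-1/q}.$$
At and above these exponents, local minimizers are of class $C^{n+1}$ up to the
boundary. If any one exponent is lowered, a strict local minimizer of a smooth
autonomous problem can have an $n$-th derivative that is unbounded on every
interval. The exponents tend to $0$ as $q$ decreases to $2$, so the threshold
cannot be seen when only $W^{n,2}$-local or global minimizers are considered.

\end{document}
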